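# Diffusion models for Gaussian distributions: A short proof by standardization and coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models generate data by integrating a backward stochastic differential equation (SDE) or a probability flow ODE. For Gaussian data, Pierret and Galerne (2025) solved both equations and proved that the SDE has the smaller initialization error in Wasserstein distance. We give a shorter, self-contained proof of these results. Once each principal component is divided by its exact standard deviation, the solutions of the ODE are constant and the backward SDE is the forward SDE with another weight function. The forward solution therefore provides the backward one, with no new integral to evaluate. The Wasserstein inequality then follows from one coupling. The proof covers singular covariances up to the final time, and it extends the inequality to non-Gaussian initializations with a sharp constant.

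## 1. Introduction

A diffusion model turns data into noise with a forward SDE, and turns noise into data with a backward SDE or a deterministic flow (Song et al., 2021). Even with an exact score and exact integration, the output is biased, because the sampler starts from white noise rather than from the last forward marginal. This is the *initialization error*.

Pierret and Galerne (2025) describe this error completely for Gaussian data. Their main theorem (their Proposition 2) is the explicit strong solution of the backward SDE, for any initial distribution and any covariance matrix, invertible or not. They also solve the ODE (their Proposition 3) and compare the two samplers (their Proposition 4). Each result has its own computation. The first uses a matrix integrating factor and a matrix primitive, the second differentiates a matrix square root, and the third distinguishes four cases for the eigenvalues.

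We derive all three from the logarithmic derivative of one scalar function. **For Gaussian data with an arbitrary covariance matrix:**

- We reduce the backward SDE to the forward SDE. The same change of variable solves the ODE.
- We obtain the SDE sample from the ODE sample by a random contraction that preserves the exact marginal. This proves the Wasserstein inequality without computing either distance.
- We thereby extend the inequality to every order $q\ge1$ and every initialization with a finite moment of order $q$.

The only tools from stochastic calculus are the product rule and the fact that a Wiener integral $\int_0^t f_s\,dw_s$ is a continuous centered Gaussian process with variance $\int_0^t f_s^2\,ds$. We use no time-reversal theorem and no result of Pierret and Galerne.

**Plan of the paper:** Section 2 fixes the notation. Section 3 states the exact solutions and discusses earlier proofs. Section 4 treats the Wasserstein errors, and Section 5 compares the two approaches. All proofs are in Appendices A and B. Our Propositions 2 to 4 contain the original propositions with the same numbers.

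## 2. Preliminaries: The Forward and Backward Equations

Let $T>0$ and let $\beta$ be a positive integrable function on $[0,T]$. Set
$$B_t=\int_0^t\beta_s\,ds,\qquad C_t=\int_0^t\beta_{T-s}\,ds=B_T-B_{T-t}.$$
The forward process in $\mathbb R^d$ is
$$d\boldsymbol x_t=-\beta_t\boldsymbol x_t\,dt+\sqrt{2\beta_t}\,d\boldsymbol w_t,\qquad \boldsymbol x_0\sim p_{\rm data},\tag{1}$$
and $p_t$ is the law of $\boldsymbol x_t$, identified with its density for $t>0$. The backward SDE and the reverse-time probability flow ODE are, for $0\le t<T$,
$$d\boldsymbol y_t=\beta_{T-t}\,[\boldsymbol y_t+2\nabla\log p_{T-t}(\boldsymbol y_t)]\,dt+\sqrt{2\beta_{T-t}}\,d\boldsymbol w_t,\tag{2}$$
$$d\boldsymbol y_t=\beta_{T-t}\,[\boldsymbol y_t+\nabla\log p_{T-t}(\boldsymbol y_t)]\,dt.\tag{3}$$
In each SDE, $\boldsymbol w$ is a standard Brownian motion independent of the initial condition.

We write $\tilde{\boldsymbol y}$ and $\widehat{\boldsymbol y}$ for the solutions of (2) and (3) with a common initial condition $\boldsymbol y_0$. The laws of $\tilde{\boldsymbol y}_{T-t}$ and $\widehat{\boldsymbol y}_{T-t}$ are denoted by $\tilde p_t$ and $\widehat p_t$. The usual initialization is $\boldsymbol y_0\sim\mathcal N_0=\mathcal N(\boldsymbol 0,\boldsymbol I)$.

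For $1\le q<\infty$, the Wasserstein distance $\mathbf W_q(\mu,\nu)$ is the infimum of $(\mathbb E|\boldsymbol u-\boldsymbol v|^q)^{1/q}$ over all couplings $\boldsymbol u\sim\mu$, $\boldsymbol v\sim\nu$.

## 3. Exact Solutions by Standardization

We solve only one SDE, the scalar forward equation with an arbitrary weight. This is the classical Ornstein–Uhlenbeck formula, proved in Appendix A.1.

**Proposition 1 (Forward equation with an arbitrary weight).** *Let $g\ge0$ be a deterministic integrable function on $[0,\tau]$, and let $r_t=\exp(-\int_0^tg_s\,ds)$. For any initial condition $z_0$, the equation*
$$dz_t=-g_tz_t\,dt+\sqrt{2g_t}\,dw_t\tag{4}$$
*has the unique strong solution*
$$z_t=r_tz_0+\eta_t,\qquad \eta_t=r_t\int_0^tr_s^{-1}\sqrt{2g_s}\,dw_s .$$
*The process $\eta$ is centered and Gaussian, with $\operatorname{Var}(\eta_t)=1-r_t^2$.*

From now on we make the following assumption.

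**Assumption 1 (Gaussian data).** *$p_{\rm data}=\mathcal N(\boldsymbol 0,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma$ is positive semidefinite and possibly singular.*

Applying Proposition 1 with $g=\beta$ to each coordinate of (1) gives
$$p_t=\mathcal N(\boldsymbol 0,\boldsymbol\Sigma_t),\qquad \boldsymbol\Sigma_t=\boldsymbol I+e^{-2B_t}(\boldsymbol\Sigma-\boldsymbol I).\tag{5}$$
For $t>0$, the matrix $\boldsymbol\Sigma_t$ is positive definite and $\nabla\log p_t(\boldsymbol x)=-\boldsymbol\Sigma_t^{-1}\boldsymbol x$. We can now state the main theorem.

**Proposition 2 (Backward SDE for Gaussian data).** *Whatever the law of $\boldsymbol y_0$, Equation (2) has a unique strong solution. Almost surely it extends continuously to $t=T$, and*
$$\boldsymbol y_t=e^{-C_t}\boldsymbol\Sigma_{T-t}\boldsymbol\Sigma_T^{-1}\boldsymbol y_0+\boldsymbol\xi_t,\qquad 0\le t\le T.\tag{6}$$
*Here $\boldsymbol\xi$ is a centered Gaussian process determined by $\boldsymbol w$ alone, with*
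$$\operatorname{Cov}(\boldsymbol\xi_t)=\boldsymbol\Sigma_{T-t}-e^{-2C_t}\boldsymbol\Sigma_{T-t}^2\boldsymbol\Sigma_T^{-1}.\tag{7}$$
*When $\operatorname{Cov}(\boldsymbol y_0)$ exists and commutes with $\boldsymbol\Sigma$,*
$$\operatorname{Cov}(\boldsymbol y_t)=\boldsymbol\Sigma_{T-t}+e^{-2C_t}\boldsymbol\Sigma_{T-t}^2\boldsymbol\Sigma_T^{-2}\,[\operatorname{Cov}(\boldsymbol y_0)-\boldsymbol\Sigma_T].\tag{8}$$

The proof, in Appendix A.2, rests on one observation. Along an eigenvector of $\boldsymbol\Sigma$, let $\sigma_t$ be the standard deviation of $p_{T-t}$. Then $y_t/\sigma_t$ solves the forward equation (4) with weight $g_t=\beta_{T-t}/\sigma_t^2$. For the ODE the same ratio is constant, which gives the next result (Appendix A.3).

**Proposition 3 (Probability flow for Gaussian data).** *For every $\boldsymbol y_0$, the unique solution of (3), extended by continuity to $t=T$, is*
$$\boldsymbol y_t=\boldsymbol A_t\boldsymbol y_0,\qquad \boldsymbol A_t=\boldsymbol\Sigma_{T-t}^{1/2}\boldsymbol\Sigma_T^{-1/2}.\tag{9}$$
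*The map $\boldsymbol A_t$ is the optimal transport map from $p_T$ to $p_{T-t}$ for the quadratic cost. When $\operatorname{Cov}(\boldsymbol y_0)$ exists and commutes with $\boldsymbol\Sigma$, we have $\operatorname{Cov}(\boldsymbol y_t)=\boldsymbol\Sigma_{T-t}\boldsymbol\Sigma_T^{-1}\operatorname{Cov}(\boldsymbol y_0)$.*

**Remark.** As Pierret and Galerne observe, a nonzero data mean $\boldsymbol\mu$ only translates the solutions. The mean $\boldsymbol m_t=e^{-B_{T-t}}\boldsymbol\mu$ of $p_{T-t}$ satisfies $d\boldsymbol m_t=\beta_{T-t}\boldsymbol m_t\,dt$, so $\boldsymbol y_t-\boldsymbol m_t$ solves the centered equations.

**Links with related work.** The statements of Propositions 2 and 3 are those of Pierret and Galerne (2025), whose proof is the closest to ours. The Gaussian flow is also solved by Khrulkov et al. (2023) and, one eigenvector at a time, by Wang and Vastola (2024). Cao et al. (2025, Theorem 2) treat the backward SDE for a point mass, using an integrating factor and integrals of hyperbolic functions.

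Several later works use the Gaussian model. Hurault et al. (2025; 2026) analyze score, discretization and initialization errors. Schaeffer et al. (2025) solve a Gaussian example with variable stochasticity. Strasman et al. (2026, Appendix G) give a Gaussian backward kernel and its contraction rates.

The transition law of (2) can also be found by conditioning $\boldsymbol x_{T-t}$ on $\boldsymbol x_T$. That route first requires the time-reversal theorem (see Cao et al., 2025, Theorem 1), which does the work of identifying the law of the solution. Our argument is direct and pathwise.

Two earlier ideas lie behind it. First, it is classical that suitable Gauss–Markov processes become time-changed Ornstein–Uhlenbeck processes once standardized (Doob, 1942; Anderson and Darling, 1952; Barczy and Kern, 2014). Second, Karras et al. (2022) read the backward SDE as the probability flow plus a Langevin term. Here standardization removes the flow and leaves only the Langevin term. Our contribution is to use this to deduce the backward results from the forward one, a proof we have not seen elsewhere.

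## 4. Wasserstein Errors by Coupling

Suppose that two centered Gaussian laws $\mu,\nu$ have diagonal covariances in a common orthonormal basis, with standard deviations $s_i$ and $s_i'$. Then
$$\mathbf W_2(\mu,\nu)^2=\sum_{i=1}^d(s_i-s_i')^2.\tag{10}$$
This classical formula (Dowson and Landau, 1982) is recovered in Appendix A.3. It gives the exact values of the errors, but we do not need it to compare them.

**The initialization error.** Put $\boldsymbol R_t=e^{-C_t}\boldsymbol A_t$. Equations (6), (7) and (9) then read
$$\tilde{\boldsymbol y}_t=\boldsymbol R_t\,\widehat{\boldsymbol y}_t+\boldsymbol\xi_t,\qquad \operatorname{Cov}(\boldsymbol\xi_t)=(\boldsymbol I-\boldsymbol R_t^2)\,\boldsymbol\Sigma_{T-t},\tag{11}$$
with $\boldsymbol\xi_t$ independent of $\widehat{\boldsymbol y}_t$. Thus the SDE shrinks the ODE sample and adds exactly the noise that keeps $p_{T-t}$ invariant. The comparison follows from this (Appendix B).

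**Proposition 4 (Comparison of the two samplers).** *Let $0\le t\le T$.*

*(i) If $\boldsymbol y_0\sim\mathcal N_0$, then $\tilde{\boldsymbol y}$ and $\widehat{\boldsymbol y}$ are centered Gaussian processes. The covariances of $\tilde p_t$ and $\widehat p_t$ are*
$$\tilde{\boldsymbol\Sigma}_t=\boldsymbol\Sigma_t+e^{-2(B_T-B_t)}\boldsymbol\Sigma_t^2\boldsymbol\Sigma_T^{-1}(\boldsymbol\Sigma_T^{-1}-\boldsymbol I),\qquad \widehat{\boldsymbol\Sigma}_t=\boldsymbol\Sigma_t\boldsymbol\Sigma_T^{-1},$$
*and both have the same range as $\boldsymbol\Sigma_t$.*

*(ii) For every $1\le q<\infty$ and every $\boldsymbol y_0$ with a finite moment of order $q$,*
$$\mathbf W_q(\tilde p_t,p_t)\le\rho_t\,\mathbf W_q(\widehat p_t,p_t),\qquad \rho_t=\|\boldsymbol R_{T-t}\|_{\rm op}\le1.\tag{12}$$
*No smaller constant is valid for all such initializations.*

Taking $q=2$ and $\boldsymbol y_0\sim\mathcal N_0$, and bounding $\rho_t$ by $1$, gives the inequality of Pierret and Galerne. The proof uses the standard synchronous coupling, in which two samples receive the same noise. For comparisons in Kullback–Leibler divergence beyond the Gaussian case, see Nie et al. (2024) and Schaeffer et al. (2025).

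**The discretization and truncation errors.** This part of the original analysis is already short, and we only recall it. Along an eigenvector of $\boldsymbol\Sigma$, each scheme considered there has the form $y_{k+1}=a_ky_k+c_k\zeta_k$, with deterministic coefficients and independent standard normal variables $\zeta_k$. Starting from $\mathcal N_0$ or $p_T$, the coordinates remain independent centered Gaussians, with variances $v_{k+1}=a_k^2v_k+c_k^2$. Formula (10) then gives the exact distance to $p_{\rm data}$, wherever the scheme is stopped.

## 5. Discussion and Limitations

Both proofs start from the forward formula of Proposition 1. Table 1 lists what each requires afterwards.

| Step | Pierret and Galerne (2025) | This paper |
|---|---|---|
| Backward solution | Second integrating factor, checked by differentiating a matrix inverse | Divide by $\sigma_t$ and apply Proposition 1 |
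| Noise covariance | Second Itô isometry, then a matrix primitive to find and check | Already given by Proposition 1 |
| Flow ODE | Derivative of a matrix square root, then substitution | $y_t/\sigma_t$ is constant |
| Wasserstein inequality | Formula (10), a ratio estimate and four cases | One coupling |
| Limit at $t=T$ for singular $\boldsymbol\Sigma$ | Left implicit | Proved |

*Table 1. Steps of the two proofs.*

Composing our division by $\sigma_t$ with the integrating factor $1/r_t$ of Proposition 1 gives, up to a constant, their factor $e^{C_t}\sigma_t^{-2}$. The saving is that this factor no longer has to be guessed or checked, and the associated variance integral no longer has to be computed.

Theirs is the only earlier proof we know that covers all three original propositions. We have not made a line-by-line comparison with the Gaussian computations of Hurault et al., Schaeffer et al. or Strasman et al.

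Our argument needs an exact linear score. It does not apply to Gaussian mixtures or to the learned scores that Pierret and Galerne study numerically.

## 6. Conclusion

For Gaussian data, the standardized backward SDE is a forward SDE and the standardized probability flow is constant. Both exact solutions follow, and the SDE sampler appears as the ODE sampler followed by a contraction toward the exact marginal. This explains its smaller initialization error, and shows that the advantage holds for every initial law and every Wasserstein order for which the errors are finite.

## A. Proofs of Section 3

We only multiply processes by deterministic absolutely continuous functions, so the product rule has no Itô correction.

### A.1. Proposition 1: Forward equation with an arbitrary weight

By the product rule, (4) is equivalent to $d(z_t/r_t)=r_t^{-1}\sqrt{2g_t}\,dw_t$. Integrating gives existence, uniqueness and the formula. The Wiener integral has variance $\int_0^t2g_sr_s^{-2}\,ds=r_t^{-2}-1$, so $\operatorname{Var}(\eta_t)=1-r_t^2$. ∎

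### A.2. Proposition 2: Backward SDE for Gaussian data

In an orthonormal eigenbasis of $\boldsymbol\Sigma$, Equation (2) splits into scalar equations driven by independent Brownian motions. Fix one coordinate. Let $\sigma_t^2$ be the corresponding eigenvalue of $\boldsymbol\Sigma_{T-t}$, and set $b_t=\beta_{T-t}$ and $g_t=b_t/\sigma_t^2$. The equation is
$$dy_t=(b_t-2g_t)\,y_t\,dt+\sqrt{2b_t}\,dw_t.\tag{13}$$
Work on any interval $[0,\tau]$ on which $\sigma>0$, so that $g$ is integrable. By (5), $d(\sigma_t^2)=2b_t(\sigma_t^2-1)\,dt$, that is,
$$d\log\sigma_t=(b_t-g_t)\,dt.\tag{14}$$
Dividing by $\sigma_t$ therefore subtracts $b_t-g_t$ from the drift coefficient. In terms of $z_t=y_t/\sigma_t$, Equation (13) is equivalent to
$$dz_t=-g_tz_t\,dt+\sqrt{2g_t}\,dw_t,$$
which is (4). Moreover, (14) in integral form says that
$$r_t=\exp\Big(-\int_0^tg_s\,ds\Big)=e^{-C_t}\,\frac{\sigma_t}{\sigma_0}.\tag{15}$$
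By Proposition 1, the unique strong solution is $y_t=\sigma_t(r_ty_0/\sigma_0+\eta_t)$. With $\xi_t=\sigma_t\eta_t$, this reads
$$y_t=e^{-C_t}\frac{\sigma_t^2}{\sigma_0^2}\,y_0+\xi_t,\qquad \operatorname{Var}(\xi_t)=\sigma_t^2(1-r_t^2)=\sigma_t^2-e^{-2C_t}\frac{\sigma_t^4}{\sigma_0^2}.$$
The processes $\xi$ of the different coordinates are independent, centered and Gaussian, which gives (6) and (7). The two terms of (6) are independent, and adding their covariances gives (8).

This proves the proposition for $t<T$, and also for $t=T$ in each coordinate where $\sigma_T>0$.

*Final time when $\sigma_T=0$.* It remains to show that $\xi_t\to0$ almost surely as $t\to T$. The process $\xi$ solves (13) from $0$, and $\mathbb E|\xi_t|\le\sigma_t$. By (14), $g_t\sigma_t\,dt=b_t\sigma_t\,dt-d\sigma_t$, so
$$\mathbb E\int_0^T|(b_t-2g_t)\,\xi_t|\,dt\le\int_0^T(b_t+2g_t)\,\sigma_t\,dt=3\int_0^Tb_t\sigma_t\,dt+2\sigma_0<\infty.$$
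Since also $\int_0^Tb_t\,dt<\infty$, both integrals in (13) converge almost surely at $T$. Hence $\xi_t$ has a limit, which is $0$ because $\mathbb E|\xi_t|\le\sigma_t\to0$. With $\xi_T=0$, all the formulas hold at $t=T$. ∎

### A.3. Proposition 3: Probability flow for Gaussian data

In the same coordinates, (3) reads $dy_t=(b_t-g_t)\,y_t\,dt$. By (14), this holds exactly when $y_t/\sigma_t$ is constant on $[0,T)$. This gives (9), hence $\operatorname{Cov}(\boldsymbol y_t)=\boldsymbol A_t\operatorname{Cov}(\boldsymbol y_0)\boldsymbol A_t$ and the stated covariance formula.

For optimality, let $\mu,\nu$ be as in (10). By the Cauchy–Schwarz inequality, every coupling satisfies $\mathbb E(u_i-v_i)^2\ge(s_i-s_i')^2$. Equality holds for all $i$ when $u_i=s_i\zeta_i$ and $v_i=s_i'\zeta_i$ with $\boldsymbol\zeta\sim\mathcal N_0$, which proves (10). If $s_i>0$, equality forces $v_i=(s_i'/s_i)\,u_i$. For $\mu=p_T$ and $\nu=p_{T-t}$, the unique optimal coupling is therefore $\boldsymbol v=\boldsymbol A_t\boldsymbol u$. ∎

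## B. Proof of Proposition 4

Fix $t$, and write $\boldsymbol A$, $\boldsymbol R$, $\boldsymbol\xi$ for $\boldsymbol A_{T-t}$, $\boldsymbol R_{T-t}$, $\boldsymbol\xi_{T-t}$. The symmetric matrix $\boldsymbol R$ has its eigenvalues in $[0,1]$, by (15) when $t>0$ and by continuity when $t=0$. In particular $\rho_t\le1$.

*(i)* Both processes are linear in $\boldsymbol y_0$ and the noise process, which are independent, centered and Gaussian. The covariances are given by Propositions 2 and 3 with $\operatorname{Cov}(\boldsymbol y_0)=\boldsymbol I$. By (11),
$$\widehat{\boldsymbol\Sigma}_t=\boldsymbol\Sigma_t\boldsymbol\Sigma_T^{-1},\qquad \tilde{\boldsymbol\Sigma}_t=\boldsymbol\Sigma_t\,[\boldsymbol R^2\boldsymbol\Sigma_T^{-1}+\boldsymbol I-\boldsymbol R^2].$$
Each eigenvalue of the bracket is a convex combination of two positive numbers. Both covariances are thus $\boldsymbol\Sigma_t$ times an invertible matrix, so they have its range.

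*(ii)* Take any coupling $\boldsymbol u\sim\widehat p_t$, $\boldsymbol v\sim p_t$, independent of $\boldsymbol\xi$. By (11),
$$\boldsymbol R\boldsymbol u+\boldsymbol\xi\sim\tilde p_t,\qquad \boldsymbol R\boldsymbol v+\boldsymbol\xi\sim\mathcal N\big(\boldsymbol 0,\ \boldsymbol R^2\boldsymbol\Sigma_t+(\boldsymbol I-\boldsymbol R^2)\boldsymbol\Sigma_t\big)=p_t.$$
The distance between these two vectors is $|\boldsymbol R(\boldsymbol u-\boldsymbol v)|\le\rho_t\,|\boldsymbol u-\boldsymbol v|$. Taking $L^q$ norms and the infimum over couplings gives (12).

For sharpness, there is nothing to prove if $\rho_t=0$. Otherwise choose $\boldsymbol m\ne\boldsymbol 0$ with $\boldsymbol R\boldsymbol m=\rho_t\boldsymbol m$, and let $\boldsymbol y_0\sim\mathcal N(\boldsymbol m,\boldsymbol\Sigma_T)$. Then $\widehat p_t$ and $\tilde p_t$ are the translates of $p_t$ by $\boldsymbol A\boldsymbol m\ne\boldsymbol 0$ and $\rho_t\boldsymbol A\boldsymbol m$. The $\mathbf W_q$ distance between a law and its translate by $\boldsymbol h$ is $|\boldsymbol h|$: the translation gives the upper bound, and Jensen's inequality gives the lower bound. Hence (12) is an equality between positive numbers. ∎
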